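# Unimodality of Expected Improvement Between Observations of a Brownian Motion: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** A firm tests products on the unit interval. Performance is a Brownian motion with known volatility, observed without noise. The main theorem of Yang, Guda, and Li (2026) states that, between two adjacent tested products, the expected gain from one more test is unimodal, with its peak in an explicit interval. This paper gives a simpler proof.

**Methodology:** The second derivative of the expected gain has the sign of a convex quadratic. The mean value theorem then leaves room for only one stationary point.

**Results:** The theorem is proved in full, for any threshold that is at least the performance at both ends of the segment. The proof uses no inequality for the Mills ratio, no boundary limits of derivatives, and no case distinction.

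**Implications:** The same argument gives the two other within-segment uniqueness theorems of Yang, Guda, and Li, which concern segment-based search and a linear prior mean.

**Keywords:** Expected Improvement, Brownian Bridge, Unimodality.

## 1 Introduction

Testing one product design reveals something about the designs near it. Yang, Guda, and Li (2026), henceforth YGL, model this by letting performance follow a Brownian path. In each period their firm tests the product with the largest expected gain over the best performance seen so far. Their Theorem 1 makes this rule easy to compute: between two adjacent tested products the expected gain has a single peak, which bisection can find.

The expected gain is not concave in general, so the theorem needs an argument. YGL work with the first-order condition, which contains the Mills ratio of the normal distribution. The observation of this paper is that the normal tail probability disappears when one differentiates a second time.

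### 1.1 Illustrative Example

Rescale the segment between two adjacent tested products to $0\le s\le 1$. Suppose that its ends fall short of the best observed performance by 2 and by 1, in the units of Section 3. The second derivative of the expected gain then turns out to be a positive multiple of
$$(3s-2)^2-s(1-s)=(2s-1)(5s-4).$$
The gain is therefore convex on $(0,\frac12)$, strictly concave on $(\frac12,\frac45)$, and convex on $(\frac45,1)$. It is zero at both ends and positive in between, so it rises on the first piece and falls on the last. On the middle piece it can turn only once.

### 1.2 A Preview of the Main Results

The general proof follows the example. Lemma 1 computes the second derivative, and Lemma 2 is the fact from calculus that the example used. Together they give Theorem 1, which contains Theorem 1 of YGL. Section 6 obtains their Theorems 2 and B.2 by the same means. All proofs are in the appendices, and none relies on a result of YGL. As in their theorems, uniqueness holds within a segment; different segments may tie.

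## 2 Literature Review

Two streams of work bear on the result: search on a Brownian path, and the calculus of expected improvement.

### 2.1 Search on a Brownian Path

Kushner (1964) used a Brownian prior for global optimization, choosing the point with the largest probability of improvement. The expected improvement criterion goes back to Mockus (1972). Its use with a Brownian prior is studied by Törn and Žilinskas (1989), Calvin (1993), and Locatelli (1997), and Callander (2011) applies the Brownian model to trial and error in economics. I have not consulted the full texts of these older works, and I claim no novelty for the statement of the theorem.

The closest work, and the only proof of the theorem that I know, is that of YGL. It has four parts:

1. An auxiliary lemma locates the possible maximizers and computes the limits of the derivative at the ends of the segment (their Lemma C.5).
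2. The argument splits according to which end performs better, and the first-order condition is multiplied by the standardized gap to the incumbent.
3. One side of the new equation is shown to be monotone by a discriminant computation, and the other by convexity of the Mills ratio.
4. A bound on the Mills ratio shows that the two sides cross.

The facts about the Mills ratio are imported from Gordon (1941), Baricz (2010), and others. The proof below replaces these four parts with one identity for the second derivative and the mean value theorem. It keeps YGL's rescaling of the segment, and its first-derivative formulas also appear in their paper.

### 2.2 The Calculus of Expected Improvement

Jones, Schonlau, and Welch (1998) give the partial derivatives of expected improvement with respect to the posterior mean and standard deviation. Schweidtmann et al. (2020, Appendix A.3) compute the Hessian in these two variables and note that it has a zero eigenvalue. Lemma 1 amounts to applying the chain rule to those formulas, although I derive it directly. Lemma 2 is a standard argument of Rolle type. What this paper adds is that, along a Brownian bridge, the sign of the second derivative is that of a convex quadratic, and that this settles the theorem.

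## 3 Model

Product $x\in[0,1]$ has performance $f(x)=\sigma_0B(x)$, where $B$ is a standard Brownian motion and $\sigma_0>0$ is known. In period $t$, the history $\mathcal H_t$ records the exact performance of finitely many products, including $x=0$. The largest recorded performance is the incumbent $f_t^\star$.

Fix two adjacent tested products $x_L<x_R$, and put
$$s=\frac{x-x_L}{x_R-x_L},\qquad c=\sigma_0\sqrt{x_R-x_L}.$$
Given $\mathcal H_t$, the path on $[x_L,x_R]$ is a Brownian bridge. Thus $f(x)$ is normal, with mean and standard deviation
$$\mu_t(x)=(1-s)f(x_L)+sf(x_R),\qquad \sigma_t(x)=c\sqrt{s(1-s)}.$$

### 3.1 Firm's Problem

Fix a threshold $\theta\ge\max\{f(x_L),f(x_R)\}$. Within the segment, the firm maximizes the expected gain
$$g(x)=\mathbb E\big[(f(x)-\theta)^+\mid\mathcal H_t\big].$$
Theorem 1 of YGL concerns $\theta=f_t^\star$. Define
$$a=\frac{\theta-f(x_L)}{c}\ge0,\qquad b=\frac{\theta-f(x_R)}{c}\ge0,$$
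and, for $0<s<1$,
$$\ell(s)=a(1-s)+bs,\qquad \sigma(s)=\sqrt{s(1-s)},\qquad z(s)=\frac{\ell(s)}{\sigma(s)}.$$
Let $Z$ be standard normal, with density $\phi$ and tail probability $\bar\Phi=1-\Phi$. Then $g(x)=c\,G(s)$, where
$$G=\mathbb E\big[(\sigma Z-\ell)^+\big]=\int_z^\infty(\sigma y-\ell)\phi(y)\,dy=\sigma\phi(z)-\ell\,\bar\Phi(z).\tag{3.1}$$

## 4 Structural Results

The first result shows that the tail probability drops out of the second derivative.

**Lemma 1 (Derivatives of the Expected Gain).** *On an open interval, let $\ell$ be affine and let $\sigma$ be positive and twice differentiable. Put $z=\ell/\sigma$ and define $G$ by (3.1). Then*
$$G'=\sigma'\phi(z)-\ell'\,\bar\Phi(z),\tag{4.1}$$
$$G''=\phi(z)\big(\sigma''+\sigma\,(z')^2\big).\tag{4.2}$$

The second result turns information about $G''$ into unimodality.

**Lemma 2 (One Concave Piece, One Peak).** *Let $G$ be positive and twice differentiable on an open interval, possibly unbounded, and let it tend to $0$ at both ends. Suppose that $I=\{s:G''(s)<0\}$ is an interval. Then $G'$ has exactly one zero. This zero lies in $I$, and $G'$ is positive to its left and negative to its right.*

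## 5 Analysis: The Optimal Experiment in a Segment

By (4.1), the first-order condition $g'(x)=0$ on $(x_L,x_R)$ is
$$\big(f(x_R)-f(x_L)\big)\,\frac{\bar\Phi(z)}{\phi(z)}=-\frac{d\sigma_t}{ds},\qquad z=\frac{\theta-\mu_t(x)}{\sigma_t(x)}.\tag{5.1}$$
Let $w=a/(a+b)$, with $w=\frac12$ if $a=b=0$. Let $\mathcal W$ be the closed interval with endpoints
$$\tfrac12(x_L+x_R)\qquad\text{and}\qquad(1-w)x_L+wx_R.$$

**Theorem 1 (Unique Maximizer in a Segment).** *In the model of Section 3, let $x_L<x_R$ be adjacent tested products and let $\theta\ge\max\{f(x_L),f(x_R)\}$. Then (5.1) has exactly one root $x^\star$ in $(x_L,x_R)$, and $x^\star\in\mathcal W$. Moreover, $g'>0$ on $(x_L,x^\star)$ and $g'<0$ on $(x^\star,x_R)$. Hence $g$ is unimodal on $[x_L,x_R]$, and $x^\star$ is its only maximizer there.*

Uniqueness comes from the form that (4.2) takes on a bridge:
$$G''(s)=\frac{\phi(z)}{4\sigma^5}\Big[\big((a+b)s-a\big)^2-s(1-s)\Big].\tag{5.2}$$
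The bracket is a convex quadratic, so the set where it is negative is an interval. The location of the root comes from rewriting the first-order condition to say that $s$ is a weighted average of $\frac12$ and $w$.

**Remark (Correspondence with YGL).** Two displays in YGL have to be read as their own proof reads them. First, their condition (5.4) is (5.1) when $\sigma_t$ is differentiated with respect to $s$, as it is in their appendix. Second, their displayed definition of $\mathcal W$ interchanges $w$ and $1-w$. The text preceding that display and their proof both use the interval defined here. The interchange must be a misprint, since by (A.2) below it would exclude the root whenever $a\ne b$.

## 6 Extensions

### 6.1 Extension 1: Segment-Based Search

The segment-based search of YGL replaces the incumbent by $\theta=\max\{f(x_L),f(x_R)\}$. Theorem 1 allows this threshold, so their Theorem 2 needs no separate proof.

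### 6.2 Extension 2: Linear Mean

Now let $f(x)=\alpha x+\sigma_0B(x)$, with $\alpha$ known. The drift does not affect the conditional law between two tested products, so Theorem 1 still holds there. It remains to treat the right flank $[\bar x,1]$, where $\bar x<1$ is the rightmost tested product. On the flank, $f(x)$ is conditionally normal with mean $f(\bar x)+\alpha(x-\bar x)$ and variance $\sigma_0^2(x-\bar x)$.

**Theorem 2 (Unique Maximizer on the Right Flank).** *Under a linear prior mean, for any $\alpha\in\mathbb R$ and any $\theta\ge f(\bar x)$, the expected gain $g$ is unimodal on $[\bar x,1]$ and has exactly one maximizer there. If $\alpha\ge0$, the maximizer is $1$.*

Theorems 1 and 2 together give Theorem B.2 of YGL, for both of their policies and any finite set of initially known products that includes $0$.

## 7 Conclusion

Between adjacent exact observations of a Brownian motion, the expected gain over the incumbent is positive, vanishes at both ends, and has a negative second derivative on a single interval. These three properties force a single peak. Checking them takes two differentiations and no estimate of the normal tail.

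## A Proofs of Results in the Main Paper

**Proof of Lemma 1.** Differentiate (3.1), using $\phi'(z)=-z\phi(z)$ and $\bar\Phi'=-\phi$. The terms containing $z'$ add up to $(\ell-\sigma z)\phi(z)z'=0$, which leaves (4.1). Since $\ell''=0$, differentiating again gives
$$G''=\phi(z)\big(\sigma''+(\ell'-\sigma'z)z'\big).$$
Finally, $\ell=\sigma z$ gives $\ell'-\sigma'z=\sigma z'$. □

**Proof of Lemma 2.** The function $G$ attains a maximum, so $G'$ has a zero. Let $s$ be any zero of $G'$. Since $G$ takes values below $G(s)$ on both sides of $s$, the mean value theorem gives $u<s<v$ with
$$G'(u)>0=G'(s)>G'(v).$$
By the mean value theorem again, $I$ meets both $(u,s)$ and $(s,v)$. As $I$ is an interval, $s\in I$. Thus all zeros of $G'$ lie in $I$, where $G'$ is strictly decreasing, so there is only one. By continuity, $G'$ has the sign of $G'(u)$ everywhere to its left and the sign of $G'(v)$ everywhere to its right. □

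**Proof of Theorem 1.** From $\sigma^2=s(1-s)$ and $z=\ell/\sigma$,
$$\sigma'=\frac{1-2s}{2\sigma},\qquad \sigma''=-\frac1{4\sigma^3},\qquad z'=\frac{2\sigma^2\ell'-(1-2s)\ell}{2\sigma^3}=\frac{(a+b)s-a}{2\sigma^3}.\tag{A.1}$$
Substituting into (4.2) gives (5.2), so $\{G''<0\}$ is an interval. Since $Z$ is unbounded above and $\ell\ge0$, we have $0<G\le\sigma\,\mathbb E[Z^+]$ on $(0,1)$. Hence $G$ tends to $0$ at both ends, where $g$ also vanishes. By Lemma 2, $G'$ has exactly one zero $s^\star$, and is positive before it and negative after it.

To locate $s^\star$, substitute $\ell'=\sigma'z+\sigma z'$ into (4.1) and use (3.1) and (A.1):
$$G'=\frac{\sigma'}{\sigma}\,G-\sigma z'\,\bar\Phi(z)=\frac{2G\,(\tfrac12-s)+(a+b)\bar\Phi(z)\,(w-s)}{2\sigma^2}.\tag{A.2}$$
Here $2G>0$ and $(a+b)\bar\Phi(z)\ge0$. So $G'(s^\star)=0$ says that $s^\star$ is a weighted average of $\frac12$ and $w$. That is, $x^\star=(1-s^\star)x_L+s^\star x_R$ lies in $\mathcal W$. □

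## B Supporting Results for Section 6

**Proof of Theorem 2.** Put $s=x-\bar x$, $a=(\theta-f(\bar x))/\sigma_0\ge0$, and $\beta=-\alpha/\sigma_0$. Then $g(x)=\sigma_0G(s)$, where $G$ is given by (3.1) with $\ell=a+\beta s$ and $\sigma=\sqrt s$. We consider $G$ on all of $(0,\infty)$.

If $\beta\le0$, then (4.1) gives $G'>0$, so the maximizer is $x=1$.

If $\beta>0$, then $\sigma''=-1/(4\sigma^3)$ and $z'=(\beta s-a)/(2\sigma^3)$. By (4.2),
$$G''(s)=\frac{\phi(z)}{4\sigma^5}\big[(\beta s-a)^2-s\big].$$
The bracket is again a convex quadratic, so $\{G''<0\}$ is an interval. Also, $0<G\le\sigma\phi(z)\le\sqrt s\,\phi(\beta\sqrt s)$, so $G$ tends to $0$ as $s\to0$ and as $s\to\infty$. By Lemma 2, $G$ strictly increases up to some $s^\star$ and strictly decreases afterwards. Hence $g$ is unimodal on $[\bar x,1]$, with unique maximizer $\min\{\bar x+s^\star,1\}$. □
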